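\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE\bf Essential Stabilization of Rigid Formations by Feedback Continuous in the Targets: The Graphs in Two and Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Belabbas and Ba\c{s}ar asked which rigid graphs carry a formation control law that stabilizes only target configurations. We answer this question in dimensions $k=2$ and $k=3$ for static, translation-invariant laws that depend continuously on the target distances and either are attraction/repulsion gradient laws or make the whole target set asymptotically stable. Such a law can converge almost globally for almost every target if and only if the graph is made of complete graphs glued in a tree-like way along cliques of $k$ vertices. For these graphs we give a polynomial law that uses only information from within a clique. For every other rigid graph, every such law, even a centralized one, fails on an open set of initial conditions for an open set of targets. Among minimally rigid graphs, exactly the triangulated Laman graphs remain in the plane and exactly the 3-trees remain in space, and for them the standard gradient law suffices. In higher dimensions we prove sufficiency, and impossibility for all incomplete $(k+2)$-connected graphs.
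\end{abstract}

\section{Introduction}

A distance-based formation controller drives a group of agents toward a configuration in which the edges of a given graph have prescribed lengths. Rigidity of the graph makes local convergence easy to obtain for generic targets~\cite{KBF}. Global behavior is harder to control, because the agents may settle in a configuration with the wrong distances. Chen, Belabbas and Ba\c{s}ar~\cite{CBB,CBB2} called a law \emph{essentially stabilizing} when no such configuration is stable. Under a Morse assumption, they proved that monotone attraction/repulsion laws have this property on triangulated Laman graphs. They left open the classification of the rigid graphs that admit an essentially stabilizing law.

Other results concern particular graphs or particular laws. Almost global convergence holds for a simplex in any dimension~\cite{PSAA}. The standard potential on a large complete graph can have undesired local minima~\cite{CMRB}, but this does not exclude a better law. An obstruction valid for a whole class of laws was found by Belabbas~\cite{Bel} for a directed formation of four agents, where it comes from the information flow. Recent local theory is developed in~\cite{TZDS}. The contribution of this paper is a classification of the undirected rigid graphs in the plane and in space, for a class of laws that contains those of~\cite{CBB,CBB2}. The obstruction we find is geometric, and centralization does not remove it.

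The model is as follows. Let $G=(V,E)$ be a connected graph with $N$ vertices, let $V_i$ be the set of neighbors of $i$, and let $x_i\in\R^k$, $k\ge2$, be the position of agent $i$. Write $d_{ij}=\|x_i-x_j\|$, and let $\bar d=(\bar d_{ij})_{ij\in E}$ be the target distances. The laws of~\cite{CBB,CBB2} have the form
\begin{equation}\label{PAIR}
\dot x_i=\sum_{j\in V_i}u_{ij}(d_{ij},\bar d_{ij})\,(x_j-x_i).
\end{equation}
More generally, we consider translation-invariant laws
\begin{equation}\label{GEN}
\dot p=F(p,\bar d),\qquad p=(x_1,\dots,x_N),
\end{equation}
that are continuous in $(p,\bar d)$ and make the set of all target configurations asymptotically stable. We show that for $k=2,3$, a law of one of these two types can be essentially stabilizing exactly when $G$ is a \emph{$k$-clique tree}, that is, a tree of complete graphs glued along cliques of size $k$. If $G$ is minimally rigid, the answer is unchanged when only laws of the form~\eqref{PAIR} are allowed. Our negative results do not cover time-varying laws~\cite{TW}, laws redesigned discontinuously from one target to another, or schemes that prescribe more than the edge lengths, as shape control on an arbitrary connected graph must~\cite{ZWG}.

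Several ingredients come from earlier work. Reflecting part of a framework across a separator is Hendrickson's device~\cite{Hen}. Modeling a contraction by an edge of length zero is used in the study of realizable graphs~\cite{BC} and of Cayley configuration spaces~\cite{SG,SS}. The graphs $K_4$, $K_5$ and the octahedron are the basic obstructions in those works, and they reappear here. Controllers organized by cliques were studied in~\cite{SAS}. The elimination of a vertex in Appendix~B extends the argument of~\cite{CBB}.

Section II fixes the class of laws and collects known facts. Section III states the main theorems, develops the obstruction, and determines the graphs to which it applies. Section IV concludes. The two convergence proofs are in the Appendix.

\section{Preliminary Results}

\subsection{Targets and admissible control laws}

Let $P$ be the space $(\R^k)^V$ modulo translations, and let $P_G\subset P$ be the open set on which adjacent agents are distinct. We also write $p_i$ for the position of agent $i$ in $p$. Define
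\[
\rho:P\to\R^E,\qquad \rho(p)=(d_{ij}^2)_{ij\in E}.
\]
Since $G$ is connected, preimages of compact sets under $\rho$ are compact.

Let $Q\subset P_G$ be the set of configurations in which any $k$ agents are affinely independent. In the plane this says that the agents are distinct, and in space that no three are aligned. The complement of $Q$ is an algebraic set of codimension two. We only consider target distances $\bar d$ measured from some $\bar p\in Q$. The {\bf target set} is the compact set $T(\bar p)=\rho^{-1}(\rho(\bar p))$.

A law~\eqref{GEN} is assumed to be defined for all these $\bar d$ and for $p$ in an open set containing $P_G$. It is translation invariant, jointly continuous, and locally Lipschitz in $p$. We call it {\bf admissible} if at least one of the following holds.
\begin{itemize}
\item[A1.] For every $\bar p\in Q$, the set $T(\bar p)$ is locally asymptotically stable in $P$.
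\item[A2.] The law has the form~\eqref{PAIR}, and each $u_{ij}$ is continuously differentiable on $(0,\infty)^2$ and has the sign of $d_{ij}-\bar d_{ij}$.
\end{itemize}
Condition A1 places no limit on the information available to an agent. Condition A2 holds for the laws of~\cite{CBB,CBB2} and for the {\bf standard law} $u_{ij}=d_{ij}^2-\bar d_{ij}^2$. Under A2 the system is the gradient flow of
\begin{equation}\label{PHI}
\Phi(p,\bar d)=\sum_{ij\in E}\int_{\bar d_{ij}}^{d_{ij}}s\,u_{ij}(s,\bar d_{ij})\,ds,
\end{equation}
which is continuous, nonnegative, and zero exactly on the target set.

We call a law {\bf essentially stabilizing} if, for almost every $\bar p\in Q$, almost every solution converges to $T(\bar p)$. We say that it {\bf has a trap} if there are nonempty open sets $O\subset Q$ and $W\subset P_G$, and a compact set $\mathcal K\subset P_G$, such that for every $\bar p\in O$:
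\begin{itemize}
\item $\mathcal K$ is disjoint from $T(\bar p)$, and
\item every solution starting in $W$ remains in $\mathcal K$.
\end{itemize}
A law with a trap is not essentially stabilizing.

Our results also apply to the formulation in~\cite{CBB}, which is in terms of equilibria and local minima. Under A2, our traps contain local minima of $\Phi$. In our positive results, all undesired equilibria are unstable for almost every target.

\subsection{Rigidity and stresses}

A {\it flex} of $p$ is a vector $v\in(\R^k)^V$ with $\langle x_i-x_j,v_i-v_j\rangle=0$ for all $ij\in E$. The graph is {\it rigid} in $\R^k$ if every flex of a generic $p$ comes from a rigid motion. Rigid graphs are assumed to have at least $k+1$ vertices. A {\it $k$-cut} is a set of $k$ vertices whose removal disconnects the graph. We use the following standard facts; see~\cite{GSS} for background.

\begin{lem}\label{RIG}
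Let $G$ be rigid in $\R^k$.
\begin{enumerate}
\item $G$ is $k$-connected.
\item If $N\ge k+2$ and $w$ has degree $k$, then $G-w$ is rigid.
\item Let $S$ be a $k$-cut and $X$ a nonempty union of components of $G-S$. Then the graph $G_X$, obtained from the subgraph induced by $X\cup S$ by making $S$ a clique, is rigid.
\end{enumerate}
\end{lem}

For 3), observe that a flex of $G_X$ agrees on $S$ with a rigid motion, which extends it to $G$.

For $\omega\in\R^E$, let $\Omega=\sum_{ij\in E}\omega_{ij}(e_i-e_j)(e_i-e_j)^\top$. This matrix acts on $(\R^k)^V$ coordinatewise, and it is a {\it stress matrix} of $p$ if $\Omega p=0$. A configuration in $\R^r$ is in {\it general position} if any $r+1$ of its points are affinely independent.

\begin{lem}\label{UNIV}
Let $H$ be a graph with $n\ge r+2$ vertices, $r\ge1$.
\begin{enumerate}
\item If $H$ is $(r+1)$-connected, then some configuration in general position in $\R^r$ has a positive semidefinite stress matrix of rank $n-r-1$.
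\item If $p$ is such a configuration, then every configuration with the same edge lengths, in any dimension, is congruent to $p$.
\end{enumerate}
\end{lem}

Part 1) is proved by Alfakih~\cite[Section 3]{Alf} from a theorem of Lov\'asz, Saks and Schrijver~\cite{LSS}. Part 2) is due to Alfakih and Ye~\cite{AY}.

We also use the following identity, valid when $\sum_j\lambda_j=1$:
\begin{equation}\label{AFF}
\Big\|z-\sum_j\lambda_jx_j\Big\|^2=\sum_j\lambda_j\|z-x_j\|^2-\sum_{j<l}\lambda_j\lambda_l d_{jl}^2 .
\end{equation}

\section{Clique Trees, Fragile Graphs and the Classification}

\subsection{Clique Trees}

A {\bf $k$-clique tree} is a graph built as follows. Start with a complete graph on a set $B_0$ of at least $k+1$ vertices. At step $l\ge1$, choose a clique $S_l$ of size $k$ in the current graph, add a nonempty set $N_l$ of new vertices, and make $B_l=S_l\cup N_l$ a clique. We call the $B_l$ {\it blocks} and the $S_l$ {\it hinges}. If all blocks have $k+1$ vertices, the graph is a {\bf $k$-tree}. The 2-trees are the triangulated Laman graphs of~\cite{CBB} with $N\ge3$.

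Every clique lies in a block. Joining each $B_l$ to an earlier block containing $S_l$ arranges the blocks in a tree, in which the blocks containing a given vertex form a subtree. Three consequences will be used.
\begin{itemize}
\item A $k$-clique tree is $k$-connected, and any two nonadjacent vertices are separated by a hinge.
\item The construction can be started from any block.
\item Gluing two $k$-clique trees along a clique of size $k$ gives a $k$-clique tree.
\end{itemize}

We now define a control law on a $k$-clique tree. Choose $o_0\in B_0$, put $N_0=B_0\setminus\{o_0\}$, and choose $o_l\in S_l$ for $l\ge1$. Within the block $B_l$, write $o=o_l$ and
\[
y_i=x_i-x_o,\qquad
\epsilon_{ij}=\langle y_i,y_j\rangle-\tfrac12(\bar d_{io}^2+\bar d_{jo}^2-\bar d_{ij}^2),
\]
with $\bar d_{ii}=0$. For $l\ge1$, let $\nu$ be the generalized cross product of the $k-1$ vectors $y_s$, $s\in S_l\setminus\{o\}$. Agent $o_0$ stays at rest, and agent $i\in N_l$ obeys
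\begin{equation}\label{LAW}
\dot x_i=
\begin{cases}
-\displaystyle\sum_{j\in N_0}\epsilon_{ij}y_j, & l=0,\\[4mm]
-\displaystyle\sum_{s\in S_l\setminus\{o\}}\epsilon_{is}y_s-\nu\nu^\top\sum_{j\in N_l}\epsilon_{ij}y_j, & l\ge1 .
\end{cases}
\end{equation}
This law is polynomial and needs no common coordinate frame. Each agent uses the relative positions of its neighbors in one block, together with target distances within that block.

The main result is the following.

\begin{theorem}\label{MAIN}
Let $k\in\{2,3\}$, and let $G$ be rigid in $\R^k$.
\begin{itemize}
\item[1.] If $G$ is a $k$-clique tree, then law~\eqref{LAW} is admissible and essentially stabilizing.
\item[2.] If $G$ is not a $k$-clique tree, then every admissible law has a trap. Under A2, for a nonempty open set of $\bar p$, the potential $\Phi$ has a local minimum outside the target set.
\item[3.] If $G$ is minimally rigid, then the following are equivalent: some admissible law is essentially stabilizing; the standard law is essentially stabilizing; $G$ is a $k$-tree.
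\end{itemize}
\end{theorem}

An incomplete, generically globally rigid graph is $(k+1)$-connected~\cite{Hen}, so it is not a $k$-clique tree. This gives the next statement.

\begin{cor}
In the plane and in space, a generically globally rigid graph has an admissible, essentially stabilizing law if and only if it is complete.
\end{cor}

Part of the classification holds in every dimension.

\begin{theorem}\label{HIGH}
Let $k\ge2$. Part 1 of Theorem~\ref{MAIN} holds, and the standard law is essentially stabilizing on every $k$-tree. The conclusions of part 2 hold if
\begin{itemize}
\item[(a)] $G$ is $(k+2)$-connected and not complete, or
\item[(b)] $G$ is built from $K_{k+1}$ by adding vertices of degree $k$ one at a time, and is not a $k$-tree.
\end{itemize}
\end{theorem}

\subsection{Fragile Graphs and Traps}

Suppose that, as the target distances vary, one piece of the target set disappears while the distances remain feasible. Just before it disappears, this piece attracts its neighborhood. Just after, the neighborhood still confines solutions, but it contains no target. We detect such pieces by partial reflections.

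Let $p^t\in P$, $0\le t\le1$, be a continuous path. Agents are allowed to coincide along it. Define the compact set
\begin{equation}\label{ZSET}
Z=\{(t,q)\in[0,1]\times P:\ \rho(q)=\rho(p^t)\}.
\end{equation}
Let $V=V_+\cup V_0\cup V_-$ be a partition with no edge between $V_+$ and $V_-$. Suppose that $p^0$ places $V_0$ in a hyperplane $\Pi$. Let $\sigma p^0$ be obtained from $p^0$ by reflecting the agents of $V_+$ in $\Pi$. Then $(0,\sigma p^0)\in Z$.

We call $G$ {\bf fragile} in $\R^k$ if these data can be chosen so that some relatively open and closed subset of $Z$ contains $(0,\sigma p^0)$ and contains no point with $t=1$.

\begin{pro}\label{TRAP}
If $G$ is fragile, then every admissible law has a trap. Under A2, the trap contains a local minimum of $\Phi$ for each of its targets.
\end{pro}

\begin{proof}
{\it Step 1: moving the path into $Q$.} The subset in the definition and its complement in $Z$ are disjoint compact sets. Enclose them in disjoint open sets $U,U'\subset[0,1]\times P$, where $U$ contains $(0,\sigma p^0)$ and no point with $t=1$. By compactness, the inclusion $Z\subset U\cup U'$ persists under uniformly small changes of the path.

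Among the configurations placing $V_0$ in $\Pi$, those in $Q$ are dense. Since the complement of $Q$ has codimension two, we can therefore perturb the path so that it lies in $Q$ and still places $V_0$ in $\Pi$ at $t=0$. The new point $(0,\sigma p^0)$ belongs to the new set $Z$, and it remains in $U$. We work with this path from now on.

{\it Step 2: the last target before the disappearance.} The set $Z\cap U$ is compact and nonempty. Let $t^*<1$ be the largest value of $t$ on it, and put
\[
\Gamma=\{q:(t^*,q)\in Z\cap U\}\subset P_G.
\]
Choose $\delta>0$ and a compact neighborhood $\mathcal K\subset P_G$ of $\Gamma$ such that $[t^*,t^*+\delta]\times\mathcal K\subset U$. Then $T(p^{t^*})\cap\mathcal K=\Gamma$, whereas
\begin{equation}\label{EMPTY}
T(p^t)\cap\mathcal K=\emptyset\qquad(t^*<t\le t^*+\delta).
\end{equation}
Let $\bar d^*$ be the edge lengths of $p^{t^*}$.

{\it Step 3: confinement persists.} We claim that there is a neighborhood $W$ of $\Gamma$ such that, for all $\bar d$ near $\bar d^*$, solutions starting in $W$ stay in $\mathcal K$.

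Assume A1. The set $\Gamma$ is open and closed in an asymptotically stable compact set, so it is itself asymptotically stable for $\bar d^*$. Take a compact neighborhood $W$ of $\Gamma$ in its basin whose forward orbit stays in a compact subset of $\operatorname{int}\mathcal K$. Attraction is uniform on $W$, so at some time $\theta>0$ the flow maps $W$ into $\operatorname{int}W$. By continuous dependence on parameters, for $\bar d$ near $\bar d^*$ the solutions from $W$ stay in $\mathcal K$ up to time $\theta$ and are then in $W$. Iteration proves the claim.

Assume A2. There is an $\eta>0$ such that $\Phi(\cdot,\bar d^*)\ge2\eta$ on $\partial\mathcal K$. Take a compact neighborhood $W\subset\mathcal K$ of $\Gamma$ on which $\Phi(\cdot,\bar d^*)\le\eta/2$. For $\bar d$ near $\bar d^*$, we have $\Phi<\eta$ on $W$ and $\Phi>\eta$ on $\partial\mathcal K$. The claim follows because $\Phi$ does not increase along solutions. Moreover, the minimum of $\Phi$ over $\mathcal K$ is attained in the interior.

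Finally, take $t>t^*$ close to $t^*$. By~\eqref{EMPTY}, $\rho(p^t)$ lies outside the compact set $\rho(\mathcal K)$. A small neighborhood $O$ of $p^t$, together with $\operatorname{int}W$ and $\mathcal K$, is a trap.
\end{proof}

Step 1 is the reason for starting at a partial reflection: the two configurations have the same edge lengths even after the perturbation. We may thus test fragility on very degenerate paths, without any condition on the rank of the rigidity matrix. This makes the property hereditary.

\begin{lem}\label{HER}
A connected graph $G$ is fragile if a connected induced subgraph of $G$ is fragile, or if the graph obtained by contracting an edge of $G$ is fragile.
\end{lem}

\begin{proof}
For an induced subgraph, put the other vertices in $V_0$ and keep them at fixed points of $\Pi$. Restriction maps the set $Z$ of $G$ continuously into that of the subgraph, preserves $t$, and commutes with $\sigma$. Take the preimage of the given open and closed set.

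For a contraction, give both ends of the edge the position and the class of the contracted vertex. The edge has length zero, so the two sets $Z$ can be identified.
\end{proof}

\subsection{Three Sources of Fragility}

In each of the next three proofs, $u$ and $v$ are nonadjacent and $p^t_u=p^t_v$. At $t=0$, all other agents lie in a hyperplane $\Pi$ at distance $h>0$ from this point. We take $V_+=\{v\}$ and $V_-=\{u\}$. It then suffices to check the following.
\begin{itemize}
\item[$(*)$] On $Z$, the function $\|q_u-q_v\|$ takes only the values $0$ and $2h$, and it vanishes when $t=1$.
\end{itemize}
Indeed, the subset on which it equals $2h$ is then open and closed, and contains $(0,\sigma p^0)$.

\begin{lem}\label{FLIP}
Suppose that $G$ has nonadjacent vertices $u,v$, a clique $C$ of $k$ common neighbors of $u$ and $v$, and a path from $u$ to $v$ avoiding $C$. Then $G$ is fragile in $\R^k$.
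\end{lem}

\begin{proof}
By Lemma~\ref{HER}, we may contract the interior of the path to one vertex $w$. Keep $C$ at fixed, affinely independent points of $\Pi$, and keep $u,v$ at a fixed point off $\Pi$. Move $w$ along a segment from $\Pi$ to that point. Keep all other agents in $\Pi$.

If $(t,q)\in Z$, then $C$ has the same shape in $q$ as in $p^t$, and $q_u,q_v$ have the prescribed distances to it. So they coincide or are mirror images at distance $2h$. At $t=1$ the edges $uw$ and $wv$ have length zero, so they coincide. This is $(*)$.
\end{proof}

\begin{lem}\label{OCT}
The octahedron is fragile in $\R^3$.
\end{lem}

\begin{proof}
View the octahedron as a cycle $a,b,c,w$ together with two vertices $u,v$ joined to all of it. Fix $a,b,c$ at noncollinear points of $\Pi$, and $u,v$ at a point off $\Pi$. Set
\[
p^t_w=(1-\mu)p_a+\mu p_u,\qquad \mu=t/2 .
\]
Let $(t,q)\in Z$, and put $\Delta_{ij}=\|q_i-q_j\|^2-\|p^t_i-p^t_j\|^2$. This quantity vanishes on edges. Since $\{a,u,w\}$ is a clique, we have $q_w=(1-\mu)q_a+\mu q_u$. Applying~\eqref{AFF} to the edges $wc$ and $wv$ gives
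\[
(1-\mu)\Delta_{ac}=0,\qquad \mu\Delta_{uv}=0 .
\]
By the first equation, the triangle $abc$ keeps its shape, so $\|q_u-q_v\|\in\{0,2h\}$. By the second, $q_u=q_v$ when $t>0$.
\end{proof}

\begin{lem}\label{CONN}
Every incomplete $(k+2)$-connected graph is fragile in $\R^k$.
\end{lem}

\begin{proof}
Let $u,v$ be nonadjacent. Note that $N\ge k+4$ and that $G-v$ is $(k+1)$-connected. By Lemma~\ref{UNIV}, $G-v$ has a configuration $x$ in general position in $\R^k$ and a stress matrix $\Omega\succeq0$ whose kernel consists of the affine functions of $x$. Translate so that $x_u=0$, and choose a linear form $\ell$ with $\ell(x_i)\ne0$ for $i\ne u$. For $t$ in a small interval $[0,t_0]$, which we use in place of $[0,1]$, set
\[
p^t_u=p^t_v=0,\qquad p^t_i=\frac{x_i}{\ell(x_i)+t}\quad(i\ne u,v).
\]
Let $D_t=\operatorname{diag}(\ell(x_i)+t)_{i\ne v}$, and let $(t,q)\in Z$.

Suppose $t>0$. On $G-v$, the configuration $p^t$ is the image of $x$ under an invertible projective map, so it is in general position. It has the stress matrix $D_t\Omega D_t\succeq0$, of the same rank as $\Omega$. By Lemma~\ref{UNIV}, $q$ is congruent to $p^t$ on $G-v$. The neighbors of $v$ affinely span $\R^k$, so they determine $q_v$. Hence $q_v=q_u$.

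Suppose $t=0$. The agents other than $u,v$ lie in $\Pi=\{\ell=1\}$. They are in general position in $\Pi$, because any $k$ of their vectors $x_i$ are linearly independent. Delete row and column $u$ from $\Omega$. Since $\Omega\succeq0$, the kernel of the resulting matrix consists of the affine functions of $x$ that vanish at $x_u$, that is, the linear ones. Multiplying on both sides by $\operatorname{diag}(\ell(x_i))_{i\ne u,v}$ gives a positive semidefinite stress matrix of $p^0$ on $G-u-v$, with kernel of dimension $k$.

Lemma~\ref{UNIV}, with $r=k-1$, now shows that $q$ is congruent to $p^0$ on $G-u-v$. The neighbors of each of $u,v$ affinely span $\Pi$. Thus $q_u$ and $q_v$ coincide or are mirror images, which gives $(*)$.
\end{proof}

We record one consequence of Lemma~\ref{FLIP}.

\begin{lem}\label{ADD}
If $G-w$ is a $k$-clique tree and $w$ has two nonadjacent neighbors, then $G$ is fragile in $\R^k$.
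\end{lem}

\begin{proof}
Some hinge $C$ separates the two neighbors in $G-w$. Contract the two components of $G-w-C$ that contain them to vertices $u$ and $v$. These are nonadjacent. Both are adjacent to all of $C$, because $G-w$ is $k$-connected. Apply Lemma~\ref{FLIP} to the path $u,w,v$, and then Lemma~\ref{HER}.
\end{proof}

\subsection{Fragility in the Plane and in Space}

We now show that in dimensions two and three these obstructions account for every rigid graph that is not a clique tree. Lemma~\ref{HER} is used throughout.

\begin{pro}\label{KP1}
For $k\in\{2,3\}$, every incomplete $(k+1)$-connected graph is fragile in $\R^k$.
\end{pro}

\begin{proof}
Let $k=2$, and join nonadjacent vertices $u,v$ by three internally disjoint paths. Since $G-u-v$ is connected, it contains a path between the interiors of two of them. A shortest such path meets the three interiors only at its ends. Contract the two interiors to single vertices and the connecting path to an edge. Lemma~\ref{FLIP} now applies, using the third path.

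Let $k=3$. We use induction on $N$ and the theorem of Fontet and Martinov~\cite{Mar}: if no edge of a 4-connected graph can be contracted so as to leave a 4-connected graph, then the graph is the square $C_N^2$ of a cycle or the line graph of a cyclically 4-edge-connected cubic graph.

Suppose first that contracting an edge $vw$ leaves a 4-connected graph. If that graph is incomplete, induction applies. If it is complete, then $V\setminus\{v,w\}$ is a clique. Since $G$ is incomplete, some vertex $u$ of this clique is nonadjacent to one of $v,w$, say to $v$. Then $u$ is adjacent to $w$. The vertex $v$ has at least three neighbors in the clique. Lemma~\ref{FLIP} applies to three of them and the path $u,w,v$.

Suppose next that $G$ is the line graph of a cubic graph $H$. Having minimum degree three, $H$ contains a subdivision of $K_4$~\cite{Dir}. The line graph of this subdivision is an induced subgraph of $G$. In it, contract to one vertex the path corresponding to each subdivided edge. The result is the line graph of $K_4$, which is the octahedron. Apply Lemma~\ref{OCT}.

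Finally, let $G=C_N^2$ with $N\ge6$, on the vertices $0,\dots,N-1$. For $N\ge8$, contracting the edges $\{0,2\}$ and $\{1,3\}$ gives $C_{N-2}^2$, and induction applies. The graph $C_6^2$ is the octahedron. In $C_7^2$, contract $\{0,2\}$ to a vertex $z$. Lemma~\ref{FLIP} then applies with $u=3$, $v=6$, $C=\{z,4,5\}$ and the path $3,1,6$.
\end{proof}

\begin{pro}\label{STRUCT}
For $k\in\{2,3\}$, a graph that is rigid in $\R^k$ and not fragile is a $k$-clique tree.
\end{pro}

\begin{proof}
We argue by induction on $N$, and may assume that $G$ is incomplete. By Lemma~\ref{RIG} and Proposition~\ref{KP1}, $G$ is $k$-connected and has a $k$-cut. For any $k$-cut $S$, every vertex of $S$ has a neighbor in every component of $G-S$.

Suppose that some $k$-cut is a clique. Then $G$ is obtained by gluing two smaller induced subgraphs along it. Both are rigid by Lemma~\ref{RIG}, and neither is fragile. They are $k$-clique trees by induction, and hence so is $G$.

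Assume from now on that no $k$-cut is a clique. We show that $G$ is fragile, a contradiction.

{\it Case I: $k=2$.} Let $S=\{u,v\}$ be a 2-cut, so that $u,v$ are nonadjacent. We claim that some component $X$ of $G-S$ contains the interiors of two internally disjoint paths from $u$ to $v$.

Otherwise, by Menger's theorem, each component $X$ contains a vertex separating $u$ from $v$ in the subgraph induced by $X\cup S$. At a generic configuration, rotating the part containing $v$ about this vertex is a flex of that subgraph which changes $d_{uv}$. After scaling these flexes and adding rigid motions, they all agree on $S$. They then combine into a nontrivial flex of $G$, which is impossible.

Since $X$ is connected, we can contract inside $X$ to turn the two interiors into two adjacent common neighbors of $u$ and $v$. Another component of $G-S$ supplies the path required by Lemma~\ref{FLIP}.

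{\it Case II: $k=3$, and some vertex $w$ has degree three.} Here $N\ge5$. The graph $G-w$ is rigid, so it is a 3-clique tree by induction. The neighbors of $w$ form a 3-cut, so two of them are nonadjacent. Lemma~\ref{ADD} applies.

{\it Case III: $k=3$, and all degrees are at least four.} Let $S$ be any 3-cut and $X$ any component of $G-S$. We first show that deletions and contractions can remove $X$ and turn $S$ into a triangle.

The edges with an end in $X$ form a connected graph on $X\cup S$. This graph is not a tree: it has a vertex of degree at least four, while only the three vertices of $S$ can be leaves. So it contains a cycle. By Menger's theorem there are three disjoint, possibly trivial, paths from $S$ to this cycle, and they lie in $X\cup S$. Contract these paths into $S$, contract the cycle to a triangle, and delete the rest of $X$.

Now choose $S$ and $X$ with $|X|$ minimal, and put $Y=V\setminus(S\cup X)$. By the preceding paragraph, both $G_X$ and $G_Y$ arise from $G$ by vertex deletions and contractions, so neither is fragile. Both are rigid. By induction, both are 3-clique trees.

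The graph $G_X$ is complete. Otherwise it has a 3-cut $S'$, and $S'\ne S$ because $X$ is connected. As $S$ is a clique of $G_X$, some component of $G_X-S'$ misses $S$. That component is a proper subset of $X$ and a component of $G-S'$, contrary to minimality. The degree bound gives $|X|\ge2$. Hence $X$ contains adjacent vertices $a,b$, both joined to all of $S$.

A block of $G_Y$ containing $S$ provides a vertex $y\in Y$ joined to all of $S$. Since $y$ has degree at least four, $Y\setminus\{y\}$ is nonempty. Let $D$ be a component of the subgraph that it induces. The neighbors of $D$ outside $D$ lie in $S\cup\{y\}$ and separate $D$ from $X$. There are at least three of them, and they do not form a clique, because no 3-cut is a clique. Since $y$ is joined to all of $S$, two of them are nonadjacent vertices $u,v\in S$.

Let $r$ be the third vertex of $S$, and contract the edge $yr$. Then $\{a,b,r\}$ is a triangle of common neighbors of $u$ and $v$. There is also a path from $u$ to $v$ through $D$. Lemma~\ref{FLIP} applies.
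\end{proof}

\subsection{Proof of the Main Theorems}

The positive statements rest on two propositions, proved in the Appendix for every $k\ge2$.

\begin{pro}\label{POS}
On a $k$-clique tree, law~\eqref{LAW} satisfies A1. If $\bar p$ is in general position, then every undesired equilibrium is unstable and almost every solution converges exponentially to a target configuration.
\end{pro}

\begin{pro}\label{STD}
On a $k$-tree, for almost every $\bar p$, every undesired equilibrium of the standard law is unstable and almost every solution converges to a target configuration.
\end{pro}

{\it Proof of Theorem~\ref{MAIN}:} Part 1 is Proposition~\ref{POS}. Part 2 follows from Propositions~\ref{STRUCT} and~\ref{TRAP}.

For part 3, suppose that some admissible law is essentially stabilizing. By part 2, $G$ is a $k$-clique tree. A minimally rigid graph does not contain $K_{k+2}$, so every block has $k+1$ vertices and $G$ is a $k$-tree. On a $k$-tree the standard law is essentially stabilizing by Proposition~\ref{STD}, and this law is admissible. \hfill$\square$

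{\it Proof of Theorem~\ref{HIGH}:} The positive statements are Propositions~\ref{POS} and~\ref{STD}. In case (a), $G$ is fragile by Lemma~\ref{CONN}. In case (b), consider the first vertex that is attached to a set that is not a clique. The induced subgraph built up to that point is fragile by Lemma~\ref{ADD}, and so $G$ is fragile by Lemma~\ref{HER}. In both cases Proposition~\ref{TRAP} applies. \hfill$\square$

\section{Conclusions}

For admissible laws, we have determined which rigid graphs can be essentially stabilized in the plane and in space. The triangulated Laman graphs of~\cite{CBB} are the only Laman graphs with this property, and the 3-trees are their exact spatial counterpart. Additional edges need not help: for $N\ge k+3$, the graph $K_N$ with one edge removed has no admissible essentially stabilizing law, although it contains spanning $k$-trees.

Two questions are not settled here. For $k\ge4$, we have proved necessity only for the graphs in Theorem~\ref{HIGH}; extending Proposition~\ref{STRUCT} would complete the classification. Also, law~\eqref{LAW} is not of the form~\eqref{PAIR}. We have not determined which clique trees with a block of more than $k+1$ vertices admit an essentially stabilizing law of that narrower form.

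\section*{Appendix}

We use two standard facts about smooth systems.
\begin{itemize}
\item[F1.] The initial conditions whose solutions converge to an equilibrium having an eigenvalue with positive real part form a null set. This follows from the center-stable manifold theorem~\cite{Shub}, by covering these equilibria with countably many neighborhoods.
\item[F2.] Consider a cascade $\dot\xi=f(\xi)$, $\dot\zeta=g(\xi,\zeta)$. Let a compact set $\Gamma_1$ be asymptotically stable for $f$. If a compact set is asymptotically stable for the restriction of the cascade to $\{\xi\in\Gamma_1\}$, then it is asymptotically stable for the cascade~\cite{SF}.
\end{itemize}

\subsection*{A. Proof of Proposition~\ref{POS}}

{\it The Gram flow.} We begin with a well-known computation; compare~\cite{BH}. For matrices $Y,\bar Y$ with $c$ columns, put $\bar M=\bar Y\bar Y^\top$ and
\[
\psi(Y)=\tfrac14\|YY^\top-\bar M\|^2,\qquad \nabla\psi=(YY^\top-\bar M)Y .
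\]
At a critical point, $\bar M$ agrees with $YY^\top$ on the range of $Y$, and $YY^\top-\bar M$ equals $-\bar M$ on the orthogonal complement. Each critical value is thus a quarter of a sum of squared eigenvalues of $\bar M$. There are finitely many such values and $\psi$ is proper, so its zero set is asymptotically stable for the gradient flow.

At a critical point with $\psi>0$, we have $\operatorname{rank}Y<\operatorname{rank}\bar M\le c$. Choose unit vectors $z,\xi$ with $Yz=0$ and $(YY^\top-\bar M)\xi=-\lambda\xi$, $\lambda>0$. Then
\[
\psi(Y+s\xi z^\top)=\psi(Y)-\lambda s^2/2+s^4/4,
\]
so the Hessian has a negative eigenvalue. By \L ojasiewicz's convergence theorem and F1, almost every solution converges to a zero of $\psi$. If $\operatorname{rank}\bar Y=c$, the kernel of the Hessian at a zero is the tangent space to its $O(c)$-orbit, so the convergence is exponential.

The block $B_0$ follows this flow with $c=k$. This proves the proposition for a single block. We proceed by induction on the number of blocks.

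{\it Coordinates for a new block.} Let $Y$ have rows $y_i^\top$, $i\in N_l$, and let $A$ have columns $y_s$, $s\in S_l\setminus\{o\}$. Put $\tau=YA$ and $h=Y\nu$. Let bars denote values at $\bar p$, and let $\bar M=\bar Y\bar Y^\top$. Law~\eqref{LAW} reads
\begin{equation}\label{YDOT}
\dot Y=-(\tau-\bar\tau)A^\top-(YY^\top-\bar M)h\nu^\top-\mathbf 1\dot x_o^\top .
\end{equation}
Since $A^\top\nu=0$, we obtain
\begin{equation}\label{TH}
\begin{aligned}
\dot\tau&=-(\tau-\bar\tau)A^\top A+Y\dot A-\mathbf 1\dot x_o^\top A,\\
\dot h&=-\|\nu\|^2(YY^\top-\bar M)h+Y\dot\nu-\mathbf 1\dot x_o^\top\nu .
\end{aligned}
\end{equation}
When $A$ has full rank, $(\tau,h)$ are linear coordinates for $Y$, and
\begin{equation}\label{SPLIT}
YY^\top=\tau(A^\top A)^{-1}\tau^\top+hh^\top/\|\nu\|^2 .
\end{equation}

{\it Condition A1.} Let $\bar p\in Q$, and suppose that the earlier blocks are at a target configuration. They are then at rest, $A^\top A=\bar A^\top\bar A$ is positive definite, and $\|\nu\|=\|\bar\nu\|$. The new block meets its target distances exactly when $\tau=\bar\tau$ and $h=\pm\bar h$.

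The equation for $\tau$ is linear and exponentially stable. On $\{\tau=\bar\tau\}$, equations~\eqref{TH} and~\eqref{SPLIT} give
\begin{equation}\label{HFLOW}
\dot h=-(hh^\top-\bar h\bar h^\top)h,
\end{equation}
which is the Gram flow with $c=1$. Two applications of F2 prove A1.

{\it Equilibria.} Now let $\bar p$ be in general position, so that $\bar h\ne0$. The equilibria of~\eqref{HFLOW} are $0$ and $\pm\bar h$. The points $\pm\bar h$ are exponentially stable, while the linearization at $0$ has the eigenvalue $\|\bar h\|^2>0$. The Jacobian of the full system is block triangular. At any undesired equilibrium, the first block that misses its target therefore contributes a positive eigenvalue.

{\it Convergence.} By induction, for almost every initial condition the earlier blocks converge exponentially to a target configuration. Their velocities then also decay exponentially. From~\eqref{YDOT},
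\[
\tfrac{d}{dt}\|Y\|^2\le C(1+\|Y\|^2),
\]
so the solution exists for all time. Put $L=\|\tau-\bar\tau\|^2+\|h\|^2$. For large $t$, equations~\eqref{TH} and~\eqref{SPLIT} give
\[
\tfrac12\dot L\le-c_0\|\tau-\bar\tau\|^2-\|h\|^4+C\|h\|^2+o(1)(1+L)
\]
with $c_0>0$. Hence $L$ is bounded. It follows from~\eqref{TH} that $\tau\to\bar\tau$ exponentially, and that
\[
\dot h=-\nabla\psi(h)+O(e^{-\gamma t})
\]
for some $\gamma>0$, where $\psi$ is the potential of~\eqref{HFLOW}. Thus $\|\nabla\psi(h)\|^2$ is integrable and uniformly continuous in $t$, so it tends to zero. Therefore $h$ converges to $0$, $\bar h$ or $-\bar h$. By F1, the first case occurs only for a null set of initial conditions. In the other two cases the convergence is exponential. \hfill$\square$

\subsection*{B. Proof of Proposition~\ref{STD}}

Define the semialgebraic set
\[
\mathcal N(G)=\{(\rho(p),\omega):\ \Omega p=0\}\subset\R^E\times\R^E .
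\]
It is a finite union of smooth manifolds, on each of which $p$ can be chosen smoothly. On each of them,
\[
\textstyle\sum\omega_{ij}\,d\rho_{ij}=2\langle\Omega p,dp\rangle=0 .
\]
These manifolds are therefore isotropic for the symplectic form $\sum d\omega_{ij}\wedge d\rho_{ij}$, and so
\begin{equation}\label{DIM}
\dim\mathcal N(G)\le|E| .
\end{equation}

\begin{lem}\label{ELIM}
Let $G$ be built from one vertex by repeatedly joining a new vertex to a nonempty clique of size at most $k$. There is a semialgebraic set $\mathcal B(G)$ of dimension less than $|E|$ with the following property. If $\Omega p=0$, $(\rho(p),\omega)\notin\mathcal B(G)$, and $\Omega$ is not positive semidefinite, then $p$ has a flex $v$ such that
\[
\langle v,\Omega v\rangle\le0\quad\text{and}\quad\Omega v\ne0 .
\]
\end{lem}

\begin{proof}
For one vertex, take $\mathcal B=\emptyset$. In general, let $w$ be the last vertex, $C$ its set of neighbors, and $G'=G-w$, with edge set $E'$ and configuration $p'$.

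{\it Case I: row $w$ of $\Omega$ is nonzero and $\Omega_{ww}\le0$.} This row is an affine dependence among the points of $C\cup\{w\}$. There are at most $k+1$ of them, so they lie in a hyperplane. Let $v_w$ be a unit normal to it, and let $v$ vanish elsewhere. Then $v$ is a flex, $\langle v,\Omega v\rangle=\Omega_{ww}\le0$, and $\Omega v\ne0$.

{\it Case II: $\Omega_{ww}>0$.} Here $x_w=\sum_{j\in C}\lambda_jx_j$, where the numbers $\lambda_j=\omega_{wj}/\Omega_{ww}$ sum to one. Let $\Omega'$ be the Schur complement of $\Omega_{ww}$ in $\Omega$. Since $C$ is a clique, $\Omega'$ is a stress matrix of $p'$ on $G'$, with weights $\omega'$ say. It is not positive semidefinite.

If $(\rho(p'),\omega')\notin\mathcal B(G')$, take the flex $v'$ given by induction and set $v_w=\sum\lambda_jv'_j$. By~\eqref{AFF}, the result is a flex of $p$. It satisfies $\Omega v=(\Omega'v',0)$, and so has the required properties. The remaining pairs $(\rho(p),\omega)$ are determined by a point of $\mathcal B(G')$ and the $|C|$ numbers $\omega_{wj}$. They form a set of dimension less than $|E'|+|C|=|E|$.

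{\it Case III: row $w$ is zero.} Let $\omega'$ be the restriction of $\omega$ to $E'$. Suppose that $(\rho(p'),\omega')\notin\mathcal B(G')$ and that the points of $C$ are affinely independent. Then the flex $v'$ given by induction extends to $w$. Indeed, if $x_w$ is an affine combination of these points, use the same combination of the $v'_j$. Otherwise the vectors $x_w-x_j$, $j\in C$, are linearly independent, and the equations for $v_w$ can be solved. Again $\Omega v=(\Omega'v',0)$.

The pairs with $(\rho(p'),\omega')\in\mathcal B(G')$ form a set of dimension less than $|E'|+|C|$. If instead the points of $C$ have an affine dependence $\mu$, then $\sum_j\mu_j\|x_w-x_j\|^2$ does not depend on $x_w$. Given the distances within $C$, the squared lengths at $w$ thus lie in a hyperplane of $\R^C$. By~\eqref{DIM}, these pairs form a set of dimension at most $|E'|+|C|-1$.

Let $\mathcal B(G)$ be the union of the exceptional sets in Cases II and III.
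\end{proof}

Now let $G$ be a $k$-tree. The set $\{r-\omega:(r,\omega)\in\mathcal B(G)\}$ is null in $\R^E$. The map $\rho$ is a submersion at every configuration in general position, as one sees by adding the vertices in order. Hence $\rho(\bar p)$ lies outside this null set for almost every $\bar p$. Fix such a $\bar p$.

Let $p$ be an undesired equilibrium of the standard law, and put $\omega=\rho(p)-\rho(\bar p)\ne0$. Then $\Omega p=0$ and $(\rho(p),\omega)\notin\mathcal B(G)$. Moreover,
\[
\langle\bar p,\Omega\bar p\rangle=\langle p,\Omega p\rangle-\|\omega\|^2<0,
\]
so $\Omega$ is not positive semidefinite. Let $v$ be the flex from Lemma~\ref{ELIM}. The Hessian $H$ of $\Phi$ at $p$ is given by
\[
\langle z,Hz\rangle=\langle z,\Omega z\rangle+2\sum_{ij\in E}\langle x_i-x_j,z_i-z_j\rangle^2 .
\]
Since $v$ is a flex, $\langle v,Hv\rangle\le0$ and $Hv=\Omega v\ne0$. No positive semidefinite matrix has such a vector. Thus $H$ has a negative eigenvalue, and $p$ is unstable.

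The potential $\Phi$ is a proper polynomial on $P$, and the centroid does not move. By \L ojasiewicz's theorem, every solution converges to an equilibrium. By F1, for almost every initial condition this equilibrium is a target configuration. \hfill$\square$

\end{document}
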